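\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator*{\avg}{avg}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\title{A Conditionally Tight Cube-Root Limit on Accelerating Motzkin's Method for the Linear Feasibility Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
With a full sample, the \textit{Sampling Kaczmarz Motzkin} (SKM) method halves the largest violation of a consistent system of linear inequalities in $O(H^2)$ iterations, where $H$ is the Hoffman constant for the maximum norm. Nesterov's acceleration lowers the exponent to $1$. We ask for the best exponent when an iteration may perform any polynomial amount of parallel work on the explicitly given matrix. We prove that it is $2/3$, assuming that the iteration of an arbitrary circuit admits no polynomial parallel speedup. The main step is unconditional: $T$ iterations of a circuit of size $S$ can be encoded in a system of polynomial size with $H\le T^{3/2+\delta}S^{O(1)}$, for any fixed $\delta>0$. Under the same assumption, $2/3$ is also the exact exponent of parallel time for finding a separating hyperplane with margin $1/H$, and for approximating the value of a zero-sum game within $1/H$. For sample sizes $\beta=\lceil m^c\rceil$ with fixed $0<c\le1$, the conditional limit of acceleration is the cube root of the SKM rate constant.\\

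\textit{\textbf{Keywords:}} Motzkin Method, Sampling Kaczmarz Motzkin Algorithm, Acceleration, Parallel Complexity, Zero-Sum Games

\textit{\textbf{MSC 2020:}} 90C05, 90C60, 68Q17, 68W10, 65F10

\section{Introduction}
The \textit{Linear Feasibility} (LF) problem asks for a point of
\begin{align}
P=\{x\in\R^n: Ax\le b\},\qquad A\in\R^{m\times n},\ b\in\R^m .
\end{align}
Two assumptions are made: (1) $P$ is nonempty and (2) every row $a_i^T$ is nonzero. Write $\viol(x)=\max_i(a_i^Tx-b_i)^+/\|a_i\|$. The relevant Hoffman constant is the least $H$ such that $d(x,P)\le H\viol(x)$ for all $x$.

The relaxation method \cite{agmon,motzkin} projects onto the most violated constraint, and the randomized Kaczmarz method \cite{sv,ll} projects onto a random one. The SKM method of De Loera \textit{et al.} \cite{dhn} uses the most violated constraint in a random sample $I$ of $\beta$ rows. For normalized rows, their analysis gives
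\begin{align}\label{eq:K}
\E\, d(x_{k+1},P)^2\le\Big(1-\frac1{K_\beta}\Big)d(x_k,P)^2,\qquad
K_\beta=\sup_{x\notin P}\frac{d(x,P)^2}{\E\max_{i\in I}[(a_i^Tx-b_i)^+]^2}.
\end{align}
Note that $K_\beta\ge K_m=H^2$.

Liu and Wright \cite{lw} accelerated the Kaczmarz method for equations. Morshed \textit{et al.} \cite{askm,gskm} proposed Nesterov-type versions of SKM for ill-conditioned inequalities. Their work raises the question studied here: how much acceleration is available on top of greedy sampling? Smoothing \cite{nesterov,sp} needs $O(H\sqrt{\log m})$ iterations, essentially the square root of $K_m$. If iterations may solve linear systems, ball acceleration \cite{ball} reaches the exponent $2/3$. Karmarkar \textit{et al.} obtained this exponent for the number of matrix-vector products in matrix games \cite{kos1}, and recently gave parallel algorithms for the margin problem \cite{kos2}.

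The sharp lower bounds known to us restrict access to the data, either to matrix-vector products \cite{ks} or to a local oracle \cite{dg,bubeck}. They do not apply to an algorithm that reads the matrix. The difference matters, since explicit linear \emph{equations} can be solved in polylogarithmic parallel time whatever their conditioning \cite{csanky}. Linear programming is P-hard \cite{dlr}, but the classical reduction does not keep $H$ polynomial. Interactive proofs and refereed games \cite{fl,fk} encode computations more stably, but were not designed to determine an exponent.

In this work we determine the exponent for all parallel algorithms under one worst-case hypothesis. The \emph{iteration problem} has as input a Boolean circuit $C:\{0,1\}^a\to\{0,1\}^a$ of size $S$ (inputs included), a string $z$, and a number $T$ in unary. Its answer is the first bit of $C^T(z)$.

\medskip\noindent\textbf{Hypothesis SEQ:} \textit{For no $\delta>0$ can the iteration problem be solved in parallel time $O(T^{1-\delta}S^{O(1)})$ with $(ST)^{O(1)}$ processors.}\medskip

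If SEQ were false, repeated squaring and iterated hashing would both have polynomial parallel speedups, contrary to the assumptions behind time-lock puzzles and delay functions \cite{rsw,vdf}. Some hypothesis is needed, because $\mathrm{P}=\mathrm{NC}$ would make LF solvable in polylogarithmic time.

Our main results are the reduction in Theorem \ref{th:red} and the conditional lower bound in Theorem \ref{th:low}. Section \ref{sec:alg} describes a deterministic algorithm with the matching exponent, and Section \ref{sec:conv} analyzes it. Section \ref{sec:low} proves the lower bound. Section \ref{sec:comp} treats the sample size $\beta$, and Section \ref{sec:end} concludes.

\section{Large-Step Proximal Algorithm}\label{sec:alg}
\subsection{Notation:}
The probability simplex is $\Delta_m$, and $\circ$ is the entrywise product. A \emph{parallel algorithm} is a logspace-uniform family of Boolean circuits of polynomial size and bounded fan-in. Its parallel time is its \emph{depth}. We study three tasks. Each input consists of rational data and a positive integer $H$ in unary, and has total length $N$.
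\begin{description}
\item[LF.] Given a consistent system with Hoffman constant at most $H$, find $x$ with $\viol(x)\le\frac12\viol(0)$. Repeating this task gives linear convergence.
\item[Margin.] Given $A$ with nonzero rows such that some unit vector $\hat x$ satisfies $a_i^T\hat x\le-\|a_i\|/H$ for all $i$, find $x$ with $Ax<0$.
\item[Game.] Given $A\in[-1,1]^{m\times n}$, approximate $\min_{x\in\Delta_n}\max_i(Ax)_i$ within $1/H$.
\end{description}

\subsection{The algorithm}
We treat the saddle function $y^T(Ax-b)$ on $X\times\Delta_m$ in two cases.
\begin{itemize}
\item \emph{Euclidean case:} $X=\R^n$ with the $\ell_2$ norm, $\|a_i\|\le1$ and $|b_i|\le1$.
\item \emph{Game case:} $X=\Delta_n$ with the $\ell_1$ norm, $|A_{ij}|\le1$ and $b=0$.
\end{itemize}
For $z=(x,y)$ put $\|z\|^2=\|x\|^2+\|y\|_1^2$, $Jz=(A^Ty,-Ax)$ and $F(z)=Jz+(0,b)$. The matrix $J$ is skew-symmetric and $\|Jz\|_*\le\|z\|$. Let $\Phi(\theta)$ be the sum of $\ln\sum_ie^{\theta_i}$ over the simplex blocks and, in the Euclidean case, $\frac12\|\theta_x\|^2$. Pinsker's inequality gives
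\begin{align}\label{eq:pinsker}
\Phi(\theta)-\Phi(\theta')-\langle\nabla\Phi(\theta'),\theta-\theta'\rangle\ge\tfrac12\|\nabla\Phi(\theta)-\nabla\Phi(\theta')\|^2 .
\end{align}
At a given $\theta$, the \emph{gain} of a step size $\eta$ and a point $\hat z$ is
\begin{align}
G(\eta,\hat z)=\Phi(\theta)-\Phi(\theta-\eta F(\hat z))-\eta\langle F(\hat z),\hat z\rangle .
\end{align}
Let $\mathcal N$ be the span of the indicator vectors of the simplex blocks. The entrywise map $\rho$ is zero on Euclidean coordinates. On simplex coordinates $\rho(t)=e^{\bar t}-1-\bar t$, where $\bar t$ is $t$ clipped to $[-\frac13,\frac13]$. This map is $\frac12$-Lipschitz. Put $\Theta=1+\ln(mn)$, and decrease the accuracy $\varepsilon\le1$ until $\varepsilon^{-1/3}$ is an integer.

\begin{algorithm}[ht]
\caption{Large-Step Proximal Algorithm: $(\bar x,\bar y)=\textbf{LSP}(A,b,\varepsilon)$}\label{alg:lsp}
\begin{algorithmic}
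\STATE Initialize $\theta\leftarrow0$;
\FOR{$\lceil600\,\Theta\varepsilon^{-2/3}\rceil$ rounds}
\STATE $z=(x,y)\leftarrow\nabla\Phi(\theta)$;
\FORALL{$\eta$ in a uniform grid of $(\Theta/\varepsilon)^{O(1)}$ points of $(0,\varepsilon^{-1/3}]$, in parallel}
\STATE $c\leftarrow\nabla\Phi(\theta-\eta F(z))$; $\ \xi_0\leftarrow0$;
\STATE $\omega\leftarrow c$ on simplex coordinates and $\omega\leftarrow1$ elsewhere;
\STATE For $j=1,\dots,O(\log(\Theta/\varepsilon))$, solve the linear system in $(u_j,\xi_j)$
\begin{equation}\label{eq:lin}
\begin{gathered}
u_j=c+\omega\circ(\xi_j+\rho(\xi_{j-1})),\\
\xi_j+\eta J(u_j-z)\in\mathcal N,\qquad u_j-z\perp\mathcal N;
\end{gathered}
\end{equation}
\STATE Let the simplex blocks of $\hat z=(\hat x,\hat y)$ be the normalized positive parts of those of the last $u_j$; in the Euclidean case set $\hat x=x-\eta A^T\hat y$;
\ENDFOR
\STATE Choose the pair $(\eta,\hat z)$ with the largest score $\varepsilon\eta+G(\eta,\hat z)$;
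\STATE $\theta\leftarrow\theta-\eta F(\hat z)$;
\ENDFOR
\RETURN the $\eta$-weighted average of the chosen points $\hat z$
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}
\begin{remark}
The large-step principle is due to Monteiro and Svaiter \cite{ms}. Its combination with the local stability of the softmax Hessian follows \cite{ball,kos1}. We include a proof so that both bounds hold in one model for all three tasks. Algorithm \ref{alg:lsp} is not a row-action method, and we claim only that its total work is polynomial.
\end{remark}

\begin{theorem}\label{th:up}
LF, Margin and Game have parallel algorithms of depth $H^{2/3}(\log N)^{O(1)}$.
\end{theorem}

Two lemmas about a single round are needed. The Euclidean block of $\theta$ moves by at most $\eta$ per round. Hence $\|\theta\|_*$, the values $\|F\|_*$ at the candidate points, and the Lipschitz constant of $G(\eta,\cdot)$ near them are all $(\Theta/\varepsilon)^{O(1)}$.

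\begin{lemma}\label{lem:step}
The equation $z(\eta)=\nabla\Phi(\theta-\eta F(z(\eta)))$ has a unique solution. Some grid point satisfies $\eta\|z(\eta)-z\|\le\frac16$ and $\varepsilon\eta+G(\eta,z(\eta))\ge\varepsilon^{2/3}/288$.
\end{lemma}
\begin{proof}
The right-hand side maps $X\times\Delta_m$ into a compact convex subset, so a solution exists by Brouwer's theorem. Adding \eqref{eq:pinsker} to its symmetric version and using skew-symmetry gives
\[\|z(\eta)-z(\eta')\|\le|\eta-\eta'|\,\|F(z(\eta'))\|_* .\]
This proves uniqueness. It also shows that on a polynomially fine grid the function $\phi(\eta)=\eta\|z(\eta)-z\|$, which vanishes at $0$, changes by at most $\frac1{12}$ between neighbors.

By \eqref{eq:pinsker}, $G(\eta,z(\eta))\ge\frac12\|z(\eta)-z\|^2$. If $\phi(\varepsilon^{-1/3})\le\frac16$, take $\eta=\varepsilon^{-1/3}$. Otherwise some grid point has $\frac1{12}\le\phi(\eta)\le\frac16$, and there $G\ge1/(288\eta^2)\ge\varepsilon^{2/3}/288$.
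\end{proof}

\begin{lemma}\label{lem:inner}
System \eqref{eq:lin} is nonsingular. If $\eta\|z(\eta)-z\|\le\frac16$, then $\|u_j-z(\eta)\|\le2^{1-j}$.
\end{lemma}
\begin{proof}
A solution of the homogeneous system has $0=\langle u,\xi\rangle=\sum_i\omega_i\xi_i^2$, so it is zero. Write $\|\xi\|_\omega^2$ for this weighted sum.

Define $\xi^*$ by $z(\eta)_i=c_ie^{\xi_i^*}$ on simplex coordinates and $z(\eta)_i=c_i+\xi_i^*$ elsewhere. Then $\xi^*+\eta J(z(\eta)-z)\in\mathcal N$. On a simplex block, the entries of $\eta J(z(\eta)-z)$ and the normalizing constant are at most $\frac16$ in absolute value, so $|\xi_i^*|\le\frac13$. Thus $(z(\eta),\xi^*)$ is a fixed point of \eqref{eq:lin}. Subtracting the two systems gives $\langle u_j-z(\eta),\xi_j-\xi^*\rangle=0$, and therefore
\[\|\xi_j-\xi^*\|_\omega\le\|\rho(\xi_{j-1})-\rho(\xi^*)\|_\omega\le2^{-j}\]
by induction. Finally, $\|\omega\circ v\|\le\|v\|_\omega$ by the Cauchy--Schwarz inequality.
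\end{proof}

\begin{proof}(\textbf{Theorem \ref{th:up}})
By the two lemmas, every chosen score is at least $\varepsilon^{2/3}/600$. Take $z'=(x',y')\in X\times\Delta_m$ with $\|x'\|\le1$. Telescoping the definition of $G$ gives
\[\sum_t\eta_t\langle F(\hat z_t),\hat z_t-z'\rangle=\Phi(0)-\Phi(\theta_{\rm end})+\langle\theta_{\rm end},z'\rangle-\sum_tG_t\le\Theta-\sum_tG_t\le\varepsilon\sum_t\eta_t .\]
That is, $y'^T(A\bar x-b)-\bar y^T(Ax'-b)\le\varepsilon$. With $\varepsilon=1/H$ this solves Game and also yields approximately optimal strategies.

For LF, scale the rows by powers of two to have norms in $(\frac12,1]$. Let $\nu=\max_i(-b_i)^+$, which we may assume is positive. Then $\nu\le\viol(0)\le2\nu$. Divide $x$ and $b$ by $2H\nu$, so that a feasible $x'$ lies in the unit ball, and replace $b_i$ by $\min\{b_i,1\}$. Accuracy $\varepsilon=1/(8H)$ now halves the violation.

Margin reduces to LF as follows. Choose rational $n_i$ with $\|a_i\|\le n_i<2\|a_i\|$, and consider $a_i^Tx\le-n_i$. For any $x$, the point $x+H\viol(x)\hat x$ is feasible, so the Hoffman constant is at most $H$. We have $\viol(0)<2$, and $\viol(x)<1$ implies $Ax<0$.

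It remains to bound the depth of a round. All exponents are polynomially bounded, so exponentials and logarithms can be computed to polynomially many bits in polylogarithmic depth. The same depth suffices to solve a rational linear system exactly \cite{csanky}. Rounding adds negligible terms to the contraction in Lemma \ref{lem:inner} and to the scores. The telescoping identity holds exactly for whichever rational pairs are chosen.
\end{proof}

\section{Lower Bound Analysis}\label{sec:low}

\begin{theorem}\label{th:red}
There is an absolute constant $c_0$ with the following property. For every $\delta>0$ there are $T_0$ and a parallel algorithm of depth $(\log T)^{O(1)}$ which, given an instance of the iteration problem with $T\ge\max\{S,T_0\}$, outputs a matrix $A$ of encoding length $T^{O_\delta(1)}$ and an integer $H\le T^{3/2+\delta}S^{c_0}$ such that:
\begin{enumerate}
\item every row has $\ell_1$ norm at most $1$, and $A\hat x\le-\mathbf 1/H$ for some $\hat x$ with $\|\hat x\|_2=1$;
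\item there are two designated coordinates $x^{(0)},x^{(1)}$, and every solution of $Ax<0$ has $x^{(o)}>x^{(1-o)}$, where $o$ is the answer to the instance.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:low}
Assume SEQ. For every $0\le\alpha<2/3$ there is $\mu>0$ such that none of LF, Margin and Game has a parallel algorithm of depth $O(H^\alpha N^\mu)$.
\end{theorem}

We construct a system with a $0/1$ solution having about $T$ ones. The answer is derived by adding inequalities with total weight about $T$. Each inequality can then be relaxed by about $1/T$, and the margin is about $1/(T\sqrt T)$.

A step-by-step derivation multiplies errors at every step. Instead, we compare a purported history of the computation with the true one and \emph{search} for a step at which it goes wrong. The states are encoded on a grid so that every step acts within the lines of one coordinate direction. A search that reads a whole line cannot end at a step in the direction of that line. Yet a search that reads a single random point almost always agrees with the search on each axis-parallel line through it. Hence there is no step at which it can end.

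\begin{remark}
Searching for the point where two histories separate comes from refereed games \cite{fk}. Polynomial encodings of a computation come from \cite{bfls,spielman}. Search with backtracking is due to Feige et al.\ \cite{frpu}, and its use with hashed prefixes appears in \cite{nisan}. Replacing monomials by variables is the linearization of Sherali and Adams \cite{sa}. The new ingredient is Lemma \ref{lem:cert}, a derivation of nearly linear weight in which each inequality involves only $O(\log T)$ bits of the history.
\end{remark}

\subsection{Parameters and encoding}
Fix a power of two $D\ge2$, to be chosen from $\delta$. Throughout, $T\ge S$, and $T$ is large in terms of $D$. Put $\lambda=\log_2T$ and $d=\lceil\lambda^{1/4}\rceil$. Let $k$ be the least integer with $d^k\ge2S$, and let $q$ be a prime in $[\lambda^3,2\lambda^3]$. Then
\[k\le\lambda,\qquad q^k\le d^{13k}\le(2Sd)^{13}.\]
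Let $g$ be the largest multiple of $D$ with $D^g\le\lambda^{1/4}$, and set
\[B=D^g\ge\lambda^{1/5},\qquad r=g+2g/D\le2g,\qquad s=D(2+16\log_2D).\]

A \emph{line} is an axis-parallel line in $\F_q^k$, and it has a direction in $\{1,\dots,k\}$. A \emph{codeword} is a triple of polynomials of degree less than $d$ on a line. It takes $O(d\log q)$ bits to describe. Distinct codewords agree at fewer than $d$ points.

\begin{lemma}\label{lem:enc}
There are words $w_0,\dots,w_\tau:\F_q^k\to\F_q^3$, with $\tau=B^h=O(TS\lambda^2)$ for an integer $h$, such that:
\begin{enumerate}
\item the restriction of every word to every line is a codeword;
\item $w_0$ is computable in polylogarithmic depth, and $w_\tau$ is the constant $(o,o,o)$;
\item each step $t\to t+1$ has a direction, and $w_{t+1}|_\ell=\varphi_{t,\ell}(w_t|_\ell)$ for each line $\ell$ of that direction.
\end{enumerate}
The directions and the maps $\varphi_{t,\ell}$ on codewords are computable from $C$ in polylogarithmic depth.
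\end{lemma}
\begin{proof}
Use $2S$ memory cells and instructions $z_c\leftarrow z_c+\psi(z_a,z_{a'})$, where $\psi$ is bilinear-affine. Such instructions can clear a cell, copy into an empty cell, or evaluate a gate into an empty cell. A fixed list of $O(S)$ of them applies $C$ once.

Identify the cells with points of $\{0,\dots,d-1\}^k$. Let $\chi_c$ be the polynomial of individual degree less than $d$ that is $1$ at $c$ and $0$ elsewhere on this grid. A word is a triple $(Z,U,V)$ with $Z=\sum_cz_c\chi_c$, and initially $U=V=0$. An instruction takes $k+2$ steps:
\begin{itemize}
\item set $U=V=Z$;
\item for $j=1,\dots,k$, substitute $a_j$ for the $j$-th variable of $U$ and $a_j'$ for that of $V$, which is a step of direction $j$;
\item add $\psi(U,V)\chi_c$ to $Z$, noting that $U$ and $V$ are now the constants $z_a$ and $z_{a'}$.
\end{itemize}
Pointwise steps are assigned direction $1$. At the end, read the answer into $U$, set the word to $(U,U,U)$, and pad with identity steps. If a step sends some codeword to a non-codeword, let $\varphi_{t,\ell}$ be zero there. This never happens on the true words.
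\end{proof}

Note that $h\le\lambda$. Put $\zeta=1/(4hk)$ and $\Gamma=2^{gh}=\tau^{1/\log_2D}$. We call a quantity \emph{small} if it is at most $(S\Gamma)^{c}\,T^{o(1)}$, where the constant $c$ does not depend on $D$.

\subsection{Searching for a difference}
Arrange time in a $B$-ary tree of depth $h$ with root $[0,\tau]$. An internal \emph{node} $u=[t_0,t_B]$ has equally spaced checkpoints $t_0<\dots<t_B$ and children $u_i=[t_{i-1},t_i]$. The leaves are the steps.

A \emph{walker} $\sigma$ consists of a point $p\in\F_q^k$ and $r$ linear maps $L_1,\dots,L_r$ over $\F_2$, each from $3B\lceil\log_2q\rceil$ bits to $s$ bits. The number of walkers is $q^k2^{o(\lambda)}$, which is small. A walker is \emph{on} $\ell$ if $p\in\ell$.

A \emph{test} is a label with a true value determined by the computation. There are three kinds:
\begin{itemize}
\item the test $\out$, with value $o$;
\item line tests $(\ell,t)$, with value $w_t|_\ell$;
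\item walker tests $(\sigma,u,j,i)$, for internal $u$, $1\le j\le r$ and $0\le i<B$, with value $L_j(w_{t_1}(p),\dots,w_{t_i}(p),0,\dots,0)$, the symbols being written in binary.
\end{itemize}
Each test $\kappa$ has its own Boolean variable $e_\kappa$, read as ``two histories agree on $\kappa$''. Polynomials in these variables are functions on the Boolean cube and are written multilinearly. A \emph{conjunction} is a product of positive literals $e_\kappa$ and negative literals $1-e_\kappa$.

A walker chooses a child of $u$ by the following decision tree. Split the integer interval $(0,B]$ into $D$ equal parts repeatedly, down to depth $g$. Continue each singleton $(i-1,i]$ by an infinite path of copies of itself. Start at the top and perform $r$ rounds. In round $j$, let the current vertex have children $(i_0,i_1],\dots,(i_{c-1},i_c]$, where $c$ is $D$ or $1$. Read $e_{(\sigma,u,j,i)}$ for $i=i_0,\dots,i_{c-1}$ until the first zero.
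\begin{itemize}
\item If the zero is at $i_0$, move up, or abort if at the top.
\item If it is at $i_a$ with $a\ge1$, move to $(i_{a-1},i_a]$.
\item If there is no zero, move to the last child.
\end{itemize}
If the final vertex is $(i-1,i]$ at depth at least $g$, output $i$. Otherwise abort.

The leaves of this decision tree are called \emph{runs}. They are at most $(D+1)^r=T^{o(1)}$ conjunctions that sum to $1$. Each has at most $Dr$ literals, of which at most $r$ are negative. Let $O_{\sigma,u,i}$ be the sum of the runs with output $i$.

\begin{lemma}\label{lem:search}
(a) At most $8^g$ runs have a given output.

(b) Assign two sequences of codewords on $\ell$ to the times $t_1,\dots,t_B$, and suppose they first differ at index $i^*$. Set each $e_\kappa$ to indicate whether the two sequences give the same value to $\kappa$. Then a uniformly random walker on $\ell$ outputs $i^*$ with probability at least $1-\zeta$.
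\end{lemma}
\begin{proof}
(a) A run ending at depth at least $g$ has at most $g/D$ upward moves. Downward moves that are never undone are determined by the output. So there are at most $2^rD^{g/D}\le8^g$ possibilities.

(b) Except with probability $d/q$, the sequences also first differ at index $i^*$ at the point $p$. Fix such a $p$. Tests with $i<i^*$ always agree, and a test with $i\ge i^*$ agrees with probability $2^{-s}$. Consequently the right endpoint of the current vertex is always at least $i^*$, and the walker never moves up from the top.

The vertices containing $i^*$ form a ray. Call a move correct if it goes down the ray, or goes up from a vertex off the ray. A move can be incorrect only if the first scheduled test with $i\ge i^*$ agrees. Given the earlier rounds, this has probability at most $2^{-s}$. More than $g/D$ incorrect moves therefore occur with probability at most $2^{r-sg/D}\le B^{-16}$.

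Consider the depth of the last ancestor on the ray minus the distance to that ancestor. A correct move raises this quantity by one, and any other move lowers it by one. With at most $g/D$ incorrect moves it ends at $g$ or more, so the output is $i^*$. Finally, $d/q+B^{-16}\le1/(4\lambda^2)\le\zeta$ for large $T$.
\end{proof}

\subsection{A derivation of nearly linear weight}
\noindent\textbf{Definition:} A \emph{local inequality} is a polynomial $Q$ together with a list $\mathcal V$ of \emph{guesses}, that is, assignments of values to the tests in $Q$. We require that
\begin{enumerate}
\item[(i)] the true assignment belongs to $\mathcal V$;
\item[(ii)] for all $v,v'\in\mathcal V$, we have $Q\ge0$ at $e_\kappa=\mathbf 1[v_\kappa=v'_\kappa]$.
\end{enumerate}
We write $\|Q\|_1$ for the sum of the absolute values of the coefficients.

\begin{lemma}\label{lem:cert}
There are local inequalities $(Q_i,\mathcal V_i)$ and numbers $c_i\ge0$ with
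\begin{align}\label{eq:cert}
\sum_ic_iQ_i=e_\out-1 .
\end{align}
The total number of monomials in the $Q_i$ and the weight $\sum_ic_i\|Q_i\|_1$ are both at most $\tau$ times a small quantity. The $Q_i$ and $\mathcal V_i$ can be listed in polylogarithmic depth and size $T^{O_D(1)}$.
\end{lemma}
\begin{proof}
Call a conjunction \emph{short} if the values of its tests have $O_D(\lambda)$ bits in total and it expands into a small number of monomials. A \emph{short sum} is a combination of a small number of short conjunctions with bounded nonnegative coefficients. A product of a bounded number of short sums is a short sum.

\emph{Step 1: the polynomials.} Put $W=1-e_\out$. Define $R_\sigma(u)=W$ at the root, and $R_\sigma(u_i)=R_\sigma(u)O_{\sigma,u,i}$. By Lemma \ref{lem:search}(a), $R_\sigma(u)$ is a sum of at most $\Gamma^3$ conjunctions, which we call \emph{paths to $u$}. A path has at most $1+hr$ negative literals, hence at most $2\Gamma^2$ monomials. Its values have at most $1+hrDs=O_D(\lambda)$ bits. So $R_\sigma(u)$ is a short sum.

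Two related polynomials are short sums as well. If $R_\sigma(u)=WO_1\cdots O_j$, then
\[1-R_\sigma(u)=e_\out+\sum_{a\le j}WO_1\cdots O_{a-1}(1-O_a),\]
and each $1-O_a$ is a sum of runs. Also, $R_\sigma(u)-\sum_iR_\sigma(u_i)$ is $R_\sigma(u)$ times the sum of the aborting runs.

For a line $\ell$ and a node $u=[t,t']$, put
\[E_\ell(u)=e_{\ell,t}(1-e_{\ell,t'}),\qquad f_\ell(u)=\avg_{\sigma\text{ on }\ell}R_\sigma(u).\]
For internal $u$, define the short sum
\[\Err_{\sigma,\ell,u}=\sum_{i=1}^Be_{\ell,t_1}\cdots e_{\ell,t_{i-1}}(1-e_{\ell,t_i})(1-O_{\sigma,u,i}).\]
It indicates that $\sigma$ fails to output the first of $t_1,\dots,t_B$ at which the line differs.

\emph{Step 2: the local inequalities.} We use four types.
\begin{enumerate}
\item[(I)] A short conjunction. All assignments are allowed as guesses.
\item[(II)] $\pi\cdot(\zeta-\avg_{\sigma\text{ on }\ell}\Err_{\sigma,\ell,u})$, where $\pi$ is a path to an internal node $u$. A guess assigns arbitrary values to the tests of $\pi$ and arbitrary codewords to $(\ell,t_1),\dots,(\ell,t_B)$. The walker tests at $u$ are computed from these codewords. Property (ii) is Lemma \ref{lem:search}(b).
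\item[(III)] $-\pi\pi'E_\ell(u)$, where $u=[t,t+1]$ has the direction of $\ell$ and $\pi,\pi'$ are paths to $u$. Guesses must satisfy $v_{\ell,t+1}=\varphi_{t,\ell}(v_{\ell,t})$, so $E_\ell(u)=0$ on every pair of guesses.
\item[(IV)] $W(E_\ell(\text{root})-1)$. There is one guess for each bit $o'$. It assigns $o'$ to $\out$, $w_0|_\ell$ to $(\ell,0)$, and $(o',o',o')$ to $(\ell,\tau)$. The polynomial vanishes on every pair of guesses.
\end{enumerate}
Property (i) follows from Lemma \ref{lem:enc}. Each guess is specified by $O_D(\lambda)$ bits, because $Bd\log q=o(\lambda)$. Write $Q\preceq Q'$ when $Q'-Q$ is a nonnegative combination of these four types.

\emph{Step 3: one node.} Fix $\ell$, an internal node $u$, and walkers $\sigma,\sigma'$ on $\ell$. On the whole cube,
\[E_\ell(u)\le\sum_iE_\ell(u_i)O_{\sigma,u,i}O_{\sigma',u,i}+\Err_{\sigma,\ell,u}+\Err_{\sigma',\ell,u}.\]
Indeed, if $E_\ell(u)=1$, the first $i$ with $e_{\ell,t_i}=0$ has $E_\ell(u_i)=1$, and either both walkers output $i$ or one of them errs. The difference of the two sides is determined by the two runs and $B+1$ line variables. Since $2^B=T^{o(1)}$, this difference is a short sum. Multiplying by $R_\sigma(u)R_{\sigma'}(u)$ and averaging over independent $\sigma,\sigma'$ gives
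\[f_\ell(u)^2E_\ell(u)\preceq\sum_if_\ell(u_i)^2E_\ell(u_i)+2\avg_{\sigma,\sigma'}R_\sigma(u)R_{\sigma'}(u)\Err_{\sigma,\ell,u}.\]
Because $1-R_\sigma(u)$ is a short sum, we may drop the factor $R_\sigma(u)$ in the last term. The remaining path belongs to $\sigma'$ and does not depend on $\sigma$, so type (II) applies. This is why there are two walkers: it lets each of them reuse its random choices at every level. We obtain
\begin{align}\label{eq:node}
f_\ell(u)^2E_\ell(u)\preceq\sum_if_\ell(u_i)^2E_\ell(u_i)+2\zeta f_\ell(u).
\end{align}

\emph{Step 4: the whole tree.} Step 1 gives $\sum_if_\ell(u_i)\preceq f_\ell(u)$. Hence, for every depth $j$,
\begin{align}\label{eq:mass}
\sum_{u\text{ at depth }j}f_\ell(u)\preceq W .
\end{align}
Sum \eqref{eq:node} over the internal nodes. Using \eqref{eq:mass}, $W^2=W$ and type (IV), we get
\[(1-2\zeta h)W\preceq\sum_{\text{leaves }u}f_\ell(u)^2E_\ell(u).\]
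Let $j$ be the direction of $\ell$. For leaves of direction $j$, the summand is $\preceq0$ by type (III). For the other leaves it is $\preceq f_\ell(u)$, since $1-f_\ell E_\ell=(1-f_\ell)+f_\ell(1-E_\ell)$ is a short sum.

The lines of direction $j$ partition $\F_q^k$. Averaging $f_\ell(u)$ over them gives the average $\bar f(u)$ of $R_\sigma(u)$ over all walkers, which does not depend on $j$. Therefore
\[\Big(1-\frac1{2k}\Big)W\preceq\sum_{\text{leaves }u\text{ not of direction }j}\bar f(u).\]
Average over $j$ and apply \eqref{eq:mass} again. This gives $(1-\frac1{2k})W\preceq(1-\frac1k)W$. Multiplying by $2k$ yields $W\preceq0$, which is \eqref{eq:cert}.

\emph{Step 5: size.} There are at most $2\tau$ nodes. At each we used a small number of inequalities, each with a small number of monomials and small coefficients. This gives the two bounds. Nodes, lines, walkers, paths and guesses all have descriptions of $O_D(\lambda)$ bits and can be enumerated in parallel. Each coefficient is a sum of polynomially many terms computed from such descriptions in polylogarithmic time. The instance enters only through $w_0$ and the maps $\varphi_{t,\ell}$.
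\end{proof}

\subsection{The linear system}
\begin{proof}(\textbf{Theorem \ref{th:red}})
We have $\Gamma\le T^{3/\log_2D}$. For $D$ and $T_0$ large enough, both quantities in Lemma \ref{lem:cert} are bounded by an explicit integer $\Lambda\le T^{1+\delta/2}S^{O(1)}$, with an absolute constant in the exponent of $S$. Discard any $Q_i$ that is zero.

Identify a monomial with its set $M$ of tests. Introduce a variable $x[M,v]$ for every monomial $M$ that occurs and every restriction $v$ of a guess to $M$. Variables are shared between inequalities. Write $x_\emptyset$ for the variable of the empty monomial, and $x^{(0)},x^{(1)}$ for the two variables of the monomial $e_\out$. For $v\in\mathcal V_i$, let $Q_i^v(x)$ be the linear form obtained by replacing each monomial $M$ of $Q_i$ by $x[M,v|_M]$. The system $Ax<0$ consists of the following inequalities, each divided by $4$:
\begin{gather}
\frac{Q_i^v(x)}{\|Q_i\|_1}+\frac{x_\emptyset}{4\Lambda}>0\qquad\text{for all }i\text{ and }v\in\mathcal V_i,\label{eq:sys1}\\
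x_\emptyset>0,\qquad\tfrac32x_\emptyset-x^{(0)}-x^{(1)}>0.\label{eq:sys2}
\end{gather}
The rows have $\ell_1$ norm at most $1$. The bounds on size and depth follow from Lemma \ref{lem:cert}.

Let $x^*[M,v]$ be $1$ if $v$ is the true assignment on $M$, and $0$ otherwise. Then $\|x^*\|_2\le\sqrt\Lambda$. The number $Q_i^v(x^*)$ is the value of $Q_i$ at the agreement pattern of $v$ and the true assignment. It is nonnegative by (i) and (ii). So $Ax^*\le-\mathbf 1/(16\Lambda)$, and the first claim holds with $H=\lceil16\Lambda^{3/2}\rceil$.

Now let $Ax<0$. Take \eqref{eq:sys1} for the true guess in each $\mathcal V_i$, multiply by $c_i\|Q_i\|_1$, and add. The true guesses replace a given monomial by the same variable everywhere, so \eqref{eq:cert} gives
\[x^{(o)}-x_\emptyset\ge-\tfrac14x_\emptyset .\]
By \eqref{eq:sys2}, $x^{(1-o)}<\frac34x_\emptyset\le x^{(o)}$.
\end{proof}

\begin{proof}(\textbf{Theorem \ref{th:low}})
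Choose $\delta>0$ with $\alpha(\frac32+\delta)\le1-2\delta$, and apply Theorem \ref{th:red}. Its output is an instance of Margin whose solutions reveal $o$. The proof of Theorem \ref{th:up} converts it into an instance of LF with the same $H$.

For Game, append the row $(x^{(0)}-x^{(1)})/2$ to $A$, and call the result $A'$. Pad the number $n$ of columns to a power of two. Let $Y$ be the $n\times n$ Hadamard matrix, and consider the game $A'[Y,-Y]$. Its entries lie in $[-1,1]$, since the rows of $A'$ have $\ell_1$ norm at most $1$.

If $o=0$, then $A'x<0$ has no solution, so the value is at least $0$. Suppose $o=1$. Every point of the open $\ell_\infty$ ball of radius $1/H$ about $\hat x$ solves $Ax<0$. Hence $\hat x^{(1)}-\hat x^{(0)}\ge2/H$, and $A'\hat x\le-\mathbf 1/H$. Moreover $\|Y^{-1}\hat x\|_1\le\sqrt n\,\|Y^{-1}\hat x\|_2=1$, so $\hat x$ is a convex combination of the columns of $[Y,-Y]$. The value is then at most $-1/H$. Accuracy $1/(3H)$ distinguishes the two cases.

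All three instances have length $N\le T^{c}$ for some $c=c(\delta)$. Put $\mu=\delta/c$. An algorithm of depth $O(H^\alpha N^\mu)$ would solve the iteration problem in depth $O(T^{1-\delta}S^{O(1)})$ whenever $T\ge\max\{S,T_0\}$. For smaller $T$, direct simulation has depth $O(S^{O(1)})$. This contradicts SEQ.
\end{proof}

\section{Comparison with SKM and Other Methods}\label{sec:comp}
The two bounds can be expressed through the rate constant $K_\beta$ of \eqref{eq:K}.

\begin{corollary}\label{cor:beta}
Consider LF with an upper bound $K$ on $K_\beta$ given in place of $H$.
\begin{enumerate}
\item For every $\beta$, it has a parallel algorithm of depth $K^{1/3}(\log N)^{O(1)}$.
\item Assume SEQ, fix $0<c\le1$, and let $\beta=\lceil m^c\rceil$. For every $0\le\alpha<1/3$ there is $\mu>0$ such that no parallel algorithm has depth $O(K^\alpha N^\mu)$.
\end{enumerate}
\end{corollary}
\begin{proof}
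The Hoffman constant is at most $\sqrt{K_\beta}$, so the first part follows from Theorem \ref{th:up}. For the second, take an LF instance with $m_0$ rows and repeat them equally often until $m=m_0^{\lceil1/c\rceil}$. Then $\beta\ge m_0$. A sample misses every copy of a most violated row with probability at most $(1-1/m_0)^\beta\le1/e$, so $K_\beta\le2H^2$. The length grows polynomially, and Theorem \ref{th:low} applies.
\end{proof}

The lower bound applies to the iteration count of any method whose iterations have polynomial size and polylogarithmic depth. At polynomial precision this includes greedy selection, momentum, block projections by pseudoinverses, and Newton steps. The reduction is deterministic. It therefore gives the same bound for randomized methods under the randomized form of SEQ, and for nonuniform methods under its nonuniform form.

\section{Conclusion}\label{sec:end}
We have shown that a system of inequalities of polynomial size, with Hoffman constant $T^{3/2+\delta}S^{O(1)}$, can carry $T$ iterations of an arbitrary circuit of size $S$. If such iteration is inherently sequential, the $H^2$ iterations of Motzkin's method can be replaced by about $H^{2/3}$ parallel steps and by no smaller power of $H$. The same holds for the margin problem and for zero-sum games. These bounds concern parallel time and leave the optimal total work open. Corollary \ref{cor:beta} also gives no matching lower bound for bounded sample sizes, including the Kaczmarz case $\beta=1$.

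\end{document}
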